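# The Number of Hypotheses Needed by Ziv-Zakai-Type Bounds in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ziv-Zakai bounds control the minimum mean squared error (MMSE) through tests among a few hypotheses. This paper determines how accurate such bounds can be when a scalar parameter of finite variance is observed through an arbitrary signal in $\mathbb R^d$ in white Gaussian noise. We consider all bounds that hold for every channel and are monotone in the difficulty of tests among $M$ hypotheses. For large $d$ and $M$, the best worst-case gap to the MMSE, measured as a ratio of noise levels, is asymptotic to $1/(1-M^{-2/d})$. This is about $d/(2\log M)$ when $\log M=o(d)$. In that range, one bound attains this gap with vanishing relative error for every prior, signal and noise level. For bounded parameters, it does so with vanishing additive error however fast $M$ grows. For signals confined to a set of doubling dimension $D$, the gap is at most of order $1+D/\log M$, up to a factor of two in the MMSE. When $D$ is large, a gap of order $D/\log M$ is unavoidable.**

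## I. Introduction

Let $X$ be a real random variable of finite variance that is to be estimated from an observation $\mathbf Y$. The smallest achievable quadratic error is

$$\mathrm{mmse}(X|\mathbf Y)=\mathbb E\big[(X-\mathbb E[X|\mathbf Y])^2\big].\tag{1}$$

Two classical families of lower bounds on (1) are the Weiss–Weinstein family [1], which rests on the Cauchy–Schwarz inequality, and the Ziv-Zakai family [2]–[5], which rests on hypothesis testing.

Let $P_e[x_0,x_1,p]$ be the least error probability of a test between $X=x_0$ and $X=x_1$ with priors $p$ and $1-p$. If $X$ has a density $f$, the Ziv-Zakai bound [5] reads

$$\mathrm{mmse}(X|\mathbf Y)\ge\int_0^\infty\frac h2\,\sup_{u\ge h}\int\big(f(x)+f(x+u)\big)\,P_e\!\left[x,x+u,\tfrac{f(x)}{f(x)+f(x+u)}\right]\mathrm dx\,\mathrm dh.\tag{2}$$

Dytso, Cardone and Zieder [6] found the high-noise limit of (2) and showed that it can be smaller than $\mathsf{Var}(X)$. Jeong, Dytso and Cardone [7] studied versions with $M$ equally spaced hypotheses and asked whether increasing $M$ can restore tightness. Merhav [8] used exponentially many hypotheses to bound large deviations of the error.

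These results concern particular formulas. A formula may be loose because it combines the tests inefficiently, or because the tests do not contain the answer. We separate the two effects by finding the limits of the testing method itself.

*Notation.* Logarithms are natural and $|\cdot|$ is the Euclidean norm. Balls are closed. The symbol $C$ denotes a universal constant, and $C_\varepsilon$ a constant that depends only on $\varepsilon$.

### A. Models and Bounds Under Consideration

We study the model

$$\mathbf Y=s(X)+\sqrt\eta\,\mathbf W,\tag{3}$$

where $s$ is any measurable map into $\mathbb R^d$ and $\mathbf W$ is standard Gaussian and independent of $X$. The MMSE at noise level $\eta$ is written $\mathrm{mmse}(\eta)$, and similarly for bounds. The function $\mathrm{mmse}(\eta)$ is non-decreasing.

The following definition uses Blackwell's ordering of experiments [9].

**Definition 1.** *Fix the prior. A functional $\mathsf{LB}$ of the channel is an* $M$-ary testing bound *if:*

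**B1:** *it is a lower bound on the MMSE for every channel; and*

**B2:** *$\mathsf{LB}(P)\le\mathsf{LB}(Q)$ whenever, on each set of at most $M$ inputs, $Q$ can be obtained by passing the output of $P$ through a further channel, which may depend on the set.*

Property **B2** says that the bound cannot decrease when all tests among $M$ hypotheses become harder. The bound (2), with or without valley-filling, is a binary testing bound. The versions with $M$ hypotheses in [5], [7] are $M$-ary testing bounds.

Our positive results concern one member of this class. For points $x_1,\dots,x_M$ and weights $\omega_1,\dots,\omega_M\ge0$, define the Bayes risk with quadratic costs,

$$R(x,\omega)=\inf_g\sum_{i=1}^M\omega_i\,\mathbb E\big[(g(\mathbf Y)-x_i)^2\,\big|\,X=x_i\big].$$

**Definition 2.** *Let $\mathsf{LB}_M=\sup\mathbb E[R(x,\omega)]$, where the supremum is over random points and random probability vectors such that $\mathbb E\big[\sum_i\omega_i\delta_{x_i}\big]$ is the law of $X$.*

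In words, a genie reveals a short list that contains $X$. Property **B1** is the concavity of the MMSE in the prior [10], and **B2** is data processing.

The bound $\mathsf{LB}_2$ uses the same error probabilities as (2). Indeed, from $\frac{ab}{a+b}=2\int_0^1\min\{ta,(1-t)b\}\,\mathrm dt$ we get

$$R(x,\omega)=2(x_1-x_2)^2\int_0^1 w_t\,P_e\big[x_1,x_2,t\omega_1/w_t\big]\,\mathrm dt,\qquad w_t=t\omega_1+(1-t)\omega_2.$$

We also need a measure of the size of a signal set, in the spirit of Le Cam [11] and Birgé [12].

**Definition 3.** *The* doubling dimension *of $\mathcal S\subset\mathbb R^d$ is the logarithm of the largest number of points of $\mathcal S$ that lie in one ball and have pairwise distances greater than half its radius.*

A volume comparison shows that it is at most $d\log5$.

### B. Goals and Contributions

Near a threshold, the MMSE can fall by orders of magnitude over a short range of $\eta$. We therefore measure the gap between a bound and the MMSE along the noise axis. We seek the least $G$ for which

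$$\mathsf{LB}(\eta)\gtrsim\mathrm{mmse}(\eta/G)$$

holds for all priors, signals and noise levels.

Section II-A shows that, for large $d$ and $M$, the answer is $1/\psi$, where

$$\psi=1-M^{-2/d}.\tag{4}$$

Note that $\min\{\log M,d/2\}\le d\psi\le2\log M$. Section II-B replaces $d$ by the doubling dimension, at the cost of constant factors. Section II-C gives examples, and Section II-D compares the results with earlier work.

## II. Main Results

### A. The Gap in Dimension $d$

The first theorem, proved in Appendix B, says what $M$ hypotheses achieve.

**Theorem 1.** *Consider the model (3), and let $0<\varepsilon\le1/2$.*

*(a) There is a constant $C_\varepsilon$ such that, if $C_\varepsilon\le\log M\le d/C_\varepsilon$, then for every $X$ of finite variance, every $s$ and every $\eta>0$,*

$$\mathsf{LB}_M(\eta)\ge(1-\varepsilon)\,\mathrm{mmse}\big((1-\varepsilon)\psi\eta\big).\tag{5}$$

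*(b) If $0\le X\le1$, then for all $d\ge1$, $M\ge2$, $s$ and $\eta>0$,*

$$\mathsf{LB}_M(\eta)\ge\mathrm{mmse}\big((1-\varepsilon)\psi\eta\big)-12\,\mathrm e^{-\varepsilon^2d\psi/512}.\tag{6}$$

There is no additive term in (5). It remains informative however small the MMSE is, including when the MMSE is dominated by rare large errors.

The second theorem, proved in Appendix C, shows that no testing bound can improve the factor $\psi$.

**Theorem 2.** *Let $X$ be uniform on $(0,1]$ and let $0<\varepsilon<1$. There is a constant $C_\varepsilon$ such that, for all $d,M\ge C_\varepsilon$ and $\eta>0$, some signal $s$ with values in $\mathbb R^d$ satisfies*

$$\mathrm{mmse}\big((1+\varepsilon)\psi\eta\big)\ge\mathsf{Var}(X)-\varepsilon,$$

*while every $M$-ary testing bound satisfies $\mathsf{LB}(\eta)\le\varepsilon$.*

For a fixed gap $G>1$, a bounded $X$ and a small fixed additive error, the number of hypotheses needed is therefore

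$$M=\left(\frac G{G-1}\right)^{d/2+o(d)}.$$

For instance, an accuracy of 3 dB takes $2^{d/2+o(d)}$ hypotheses.

### B. The Gap for a Given Signal Set

Signals used in practice often fill a small part of their ambient space. The next theorem, proved in Appendix D, accounts for this and covers every $M\ge2$.

**Theorem 3.** *Let $\mathcal S\subset\mathbb R^d$ have doubling dimension $D$, and let $M\ge2$.*

*(a) For every $X$ of finite variance, every $s$ with values in $\mathcal S$ and every $\eta>0$,*

$$\mathsf{LB}_M(\eta)\ge\frac12\,\mathrm{mmse}\left(\frac{\eta}{C(1+D/\log M)}\right).$$

*(b) Let $X$ be uniform on $(0,1]$ and let $0<\varepsilon<1$. If $D\ge C_\varepsilon$, there are a signal $s$ with values in $\mathcal S$ and an $\eta>0$ such that*

$$\mathrm{mmse}\left(C_\varepsilon\,\eta\,\frac{\log M}D\right)\ge\mathsf{Var}(X)-\varepsilon,$$

*while every $M$-ary testing bound satisfies $\mathsf{LB}(\eta)\le\varepsilon$.*

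### C. Examples

The details are in Appendix E.

**Example 1.** For binary tests and $0<t<1/2$,

$$\mathsf{LB}_2(\eta)\ge(1-2t)^{d/2}\,\mathrm{mmse}(t\eta).\tag{7}$$

For $s(x)=x$, it follows that $\mathsf{LB}_2(\eta)\to\mathsf{Var}(X)$ as $\eta\to\infty$, for every prior of finite variance. By contrast, (2) tends to $\mathsf{Var}(X)/2$ for an exponential prior [6]. Thus the high-noise loss found in [6] comes from the way the tests are combined, whereas the loss in Theorem 2 comes from the tests themselves. $\square$

**Example 2.** Consider pulse-position modulation, where $X$ is uniform on $(0,1]$ and $s(x)$ is the $\lceil dx\rceil$-th coordinate vector. Here $D=\log d$, so the gap of $\mathsf{LB}_M$ is $O(1+\log d/\log M)$. Along a sequence of dimensions, every $M$-ary testing bound has a gap of order at least $\log d/\log M$ for this signal. $\square$

**Example 3.** Let the parameter range over a finite set of any size, and let $d$ and $M$ be as in Theorem 1(a). The minimax risk at noise level $(1-\varepsilon)\psi\eta$ is at most $1+\varepsilon$ times the largest minimax risk, at noise level $\eta$, of a subproblem with at most $M$ points. $\square$

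### D. Comparison with Earlier Work

A binary testing bound is also an $M$-ary testing bound for every $M\ge2$. By Theorem 2, the bound (2) can therefore misplace the threshold by a factor of order $d$. So can every refinement of it that satisfies **B1** and **B2** with a fixed $M$. The tightness results in [5]–[7] concern specific formulas, and give neither such a limitation nor a guarantee that is uniform over priors, signals and noise levels.

Donoho and Liu [13] and Polyanskiy and Wu [14] showed that two-point bounds give the minimax rate for linear functionals under convexity assumptions. Example 3 needs neither linearity nor convexity, and pays for this in the noise level.

The proofs of Theorems 1 and 3(a) establish a statement of Helly type: if every $M$ hypotheses can be served by one estimator, then all of them can be served by one estimator at a lower noise level. Several ingredients are borrowed:

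- sampling a mixture at the rate of its mutual information [15], [16];
- the change of measure behind constrained risk inequalities [17];
- confidence amplification [18] with least trimmed squares [19].

The converse uses a random constellation near Poltyrev's density [20] and a pathwise form of Duncan's argument [21].

We do not know whether the relative bound (5) holds with the sharp factor $\psi$ when $\log M$ is proportional to $d$. In that range we prove (6) and Theorem 3(a). Also, $\mathsf{LB}_M$ involves an optimization, and we make no claim about the cost of evaluating it.

## Appendix A
## Auxiliary Results

We use three standard facts.

**F1** *(Minimax).* Consider finitely many hypotheses and numbers $\tau_i$. If the Bayes risk is at most $\sum_i\lambda_i\tau_i$ for every prior $\lambda$, then for each $\kappa>0$ some randomized rule has risk at most $\tau_i+\kappa$ under every hypothesis $i$. This follows by separating convex sets of risk vectors.

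**F2** *(Splitting).* If $1/\eta\ge\sum_j1/\eta_j$, then independent observations at noise levels $\eta_j$ can be simulated from one observation at level $\eta$, without knowing the signal. Indeed, their precision-weighted mean is sufficient.

**F3** *(Tails).* For $0<\theta\le1$,

$$\mathbb P\big[|\mathbf W|^2>(1+\theta)d\big]\le\mathrm e^{-\theta^2d/8},\qquad\mathbb P\big[|\mathbf W|^2<(1-\theta)d\big]\le\mathrm e^{-\theta^2d/4}.$$

Estimators may be randomized. By rescaling $s$, we take $\eta=1$ in the proofs of the positive results. We write $p_u$ for the density of $u+\mathbf W$.

A *finite problem* is a finite family of values $x_i\in\mathbb R$, signals $s_i\in\mathbb R^d$ and tolerances $r_i>0$. Expectation under hypothesis $i$ is denoted by $\mathbb E_i$. The problem is *$M$-feasible* if every set of at most $M$ indices has an estimator $g$, at noise level one, with $\mathbb E_i(g-x_i)^2\le r_i$ for all $i$ in the set.

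### A. Reduction to Finite Problems

**Lemma 1.** *Suppose that every $M$-feasible problem with $x_i$ in the range of $X$ and $s_i=s(x_i)$ has an estimator at noise level $\eta'$ whose risk is at most $\alpha r_i+\Delta$ for all $i$. Then*

$$\mathrm{mmse}(\eta')\le\alpha\,\mathsf{LB}_M(1)+\Delta.$$

*Proof.* Fix $x_1,\dots,x_n$. For $\omega\in\mathbb R_+^n$, let $\Phi(\omega)$ be the supremum of $\sum_JR(x,\omega^J)$ over decompositions $\omega=\sum_J\omega^J$. Here $J$ ranges over index sets of size at most $M$, and $\omega^J\ge0$ is supported on $J$.

The function $\Phi$ is finite, non-negative, concave and positively homogeneous. Let $r$ be a supergradient at the uniform vector $\bar\omega$. Then $\Phi(\omega)\le\langle r,\omega\rangle$ for all $\omega\ge0$, with equality at $\bar\omega$. In particular, $r\ge0$.

By **F1**, the tolerances $r_i+\kappa$ are $M$-feasible for every $\kappa>0$. Letting $\kappa\to0$, we find that the MMSE $m_n$ of the prior $\bar\omega$ at level $\eta'$ satisfies

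$$m_n\le\alpha\Phi(\bar\omega)+\Delta.$$

Now draw the $x_i$ independently from the law of $X$. A nearly optimal decomposition can be selected measurably, because the rational decompositions are countable and dense. Choose $J$ with probability equal to the mass of $\omega^J$, and normalize $\omega^J$. This gives an admissible random list in Definition 2, so $\mathbb E\,\Phi(\bar\omega)\le\mathsf{LB}_M(1)$.

Finally,

$$m_n=\int\min_a\frac1n\sum_i(x_i-a)^2p(\mathbf y|x_i)\,\mathrm d\mathbf y.$$

For each $\mathbf y$, the three coefficients of this quadratic in $a$ converge almost surely, and the leading one has a positive limit. Fatou's lemma gives $\liminf_n\mathbb E\,m_n\ge\mathrm{mmse}(\eta')$. $\square$

### B. Sampling a Set of Signals

Call a set of signals *$(A,\delta)$-dominated* if there is a density $q$ such that

$$\mathbb P\big[p_u(u+\mathbf W)>A\,q(u+\mathbf W)\big]\le\delta$$

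for every $u$ in the set.

**Lemma 2.** *Consider a ball of radius $\rho$.*

*(i) For $t>0$, it is $\big(\mathrm e^{\rho^2/2+t},\ \mathrm e^{-t^2/(2\rho^2)}\big)$-dominated.*

*(ii) If $\rho^2\le(1+\theta)vd$ with $0<\theta\le1$, and $w=v/(1+v)$, it is $\big((1+v)^{d/2}\mathrm e^{3\theta wd/2},\ 2\mathrm e^{-\theta^2wd/16}\big)$-dominated.*

*Proof.* Center the ball at the origin. For (i), take $q=p_0$. The log-likelihood ratio is $|u|^2/2+\langle u,\mathbf W\rangle$, and the Gaussian tail bound applies.

For (ii), take $q$ centered Gaussian with variance $1+v$ in each coordinate. The log-likelihood ratio is

$$\frac d2\log(1+v)+\frac{|u|^2-v|\mathbf W|^2}{2(1+v)}+\frac{\langle u,\mathbf W\rangle}{1+v}.$$

By **F3**, the second term exceeds $\theta wd$ with probability at most $\mathrm e^{-\theta^2d/4}$. The third term is Gaussian with variance at most $2wd$, so it exceeds $\theta wd/2$ with probability at most $\mathrm e^{-\theta^2wd/16}$. $\square$

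For a dominated set, put $f_u=p_u1_{\{p_u\le Aq\}}$. If $U$ is a random signal in the set, then

$$\int\sqrt{\mathbb E f_U^2}\le\sqrt A\int\sqrt{q\,\mathbb Ep_U}\le\sqrt A.\tag{8}$$

Let $U_1,\dots,U_n$ be independent copies of $U$. Splitting $p_u$ into $f_u$ and $p_u-f_u$ gives the soft-covering estimate

$$\mathbb E\int\Big|\frac1n\sum_jp_{U_j}-\mathbb Ep_U\Big|\le\sqrt{A/n}+2\delta.\tag{9}$$

**Lemma 3.** *Consider finitely many hypotheses whose signals form an $(A,\delta)$-dominated set. Let $I$ be a compact interval, and let $\ell_i(a)=\min\{(a-x_i)^2/b_i,1\}$ with $b_i>0$. Suppose that every set of at most $m$ indices has an $I$-valued estimator $g$ with $\mathbb E_i\ell_i(g)\le\tau_i$ on that set. Then a single $I$-valued estimator satisfies*

$$\mathbb E_i\ell_i(g)\le\tau_i+\delta+9\sqrt{A/m}\qquad\text{for all }i.$$

*Proof.* Fix a prior $\lambda$ and draw $i_1,\dots,i_m$ independently from it. Define

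$$F(a,\mathbf y)=\sum_i\lambda_if_{s_i}(\mathbf y)\ell_i(a),\qquad\hat F(a,\mathbf y)=\frac1m\sum_jf_{s_{i_j}}(\mathbf y)\ell_{i_j}(a).$$

Applying the assumption to the sample gives $\mathbb E\int\min_{a\in I}\hat F\,\mathrm d\mathbf y\le\sum_i\lambda_i\tau_i$.

To compare $F$ with $\hat F$, write

$$\ell_i(a)=\int_0^1\Big(1_{\{a>x_i+\sqrt{tb_i}\}}+1_{\{a<x_i-\sqrt{tb_i}\}}\Big)\,\mathrm dt.$$

Fix $\mathbf y$, $t$ and one of the two indicators. Symmetrization with random signs costs a factor of two. Once the sample is sorted by its thresholds, the supremum over $a$ is a maximum of partial sums, and Doob's $L^2$ inequality costs another factor of two. Adding the two indicators and integrating over $t$, we obtain

$$\mathbb E\sup_a|F-\hat F|\le8\Big(\frac1m\sum_i\lambda_if_{s_i}(\mathbf y)^2\Big)^{1/2}.$$

By (8),

$$\int\min_{a\in I}F\,\mathrm d\mathbf y\le\sum_i\lambda_i\tau_i+8\sqrt{A/m}.$$

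Replacing $f_{s_i}$ by $p_{s_i}$ adds at most $\delta$. The claim follows from **F1**. $\square$

### C. What Two Hypotheses Give

If $\mathbb E_i(g-x_i)^2\le r_i$, the Cauchy–Schwarz inequality gives, for every $u\in\mathbb R^d$,

$$\mathbb E\,|g(u+\mathbf W)-x_i|\le\sqrt{r_i}\,\mathrm e^{|u-s_i|^2/2}.\tag{10}$$

**Lemma 4.** *For a $2$-feasible problem, there is a continuous function $a$ such that $(a(z)-x_i)^2\le r_i\,\mathrm e^{|z-s_i|^2}$ for all $i$ and $z$.*

*Proof.* Consider the intervals with centers $x_i$ and half-lengths $\sqrt{r_i}\,\mathrm e^{|z-s_i|^2/2}$. By (10), any two of them contain $\mathbb E\,g(z+\mathbf W)$, where $g$ serves that pair. Hence all of them have a common point. Take $a(z)$ to be the largest left endpoint. $\square$

## Appendix B
## Proof of Theorem 1

Lemma 3 controls only a truncated loss. The main step is to remove the truncation without increasing $\log M$ by a constant factor.

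### A. From $M$ Hypotheses to All Hypotheses

**Proposition 1.** *For $0<\varepsilon\le1/2$ there are $k_0$ and $T$, depending only on $\varepsilon$, with the following property. Let $k=\log M\ge k_0$ and $\rho^2=(2-\varepsilon/2)k$. Consider an $M$-feasible problem. Suppose that a statistic $\mathbf Z$ of an observation at noise level $v$ satisfies*

$$\mathbb E_i\Big[\mathrm e^{2|\mathbf Z-s_i|^2}1_{\{|\mathbf Z-s_i|>\rho\}}\Big]\le\mathrm e^{-5k}\qquad\text{for all }i.\tag{11}$$

*Then some estimator at noise level $(1/v+T)^{-1}$ has risk at most $(1+\varepsilon)r_i$ for all $i$.*

*Proof.* Set

$$\beta=\varepsilon/20,\qquad L=\mathrm e^{\varepsilon^2k/512},\qquad b=\lceil4608/\varepsilon^2\rceil,$$

so that $L^b\ge\mathrm e^{9k}$. Choose an integer $T>2b$ such that $\kappa=b/(T-2b)$ satisfies

$$(1+4\kappa)(1+\kappa)(1+\varepsilon/4)\le1+\varepsilon/2.\tag{12}$$

By **F2**, we may observe $\mathbf Z$ together with $T$ independent observations $\mathbf Y_1,\dots,\mathbf Y_T$ at level one. Condition on $\mathbf Z=z$, and let $J=\{i:|s_i-z|\le\rho\}$.

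*Step 1: an interval that limits the loss under every hypothesis.* For every index $i$, in $J$ or not, put

$$h_i=\beta^{-1}\sqrt{r_i}\,\exp\big(\lceil|s_i-z|^2\rceil+\rho^2\big),\qquad I_i=[x_i-h_i,\,x_i+h_i].$$

If $|u-z|\le\rho$, then $|u-s_i|^2/2\le|s_i-z|^2+\rho^2$. By (10) and Markov's inequality, every $g$ with $\mathbb E_i(g-x_i)^2\le r_i$ satisfies

$$\mathbb P[g(u+\mathbf W)\notin I_i]\le\beta.\tag{13}$$

Since $2\beta<1$, any two of the $I_i$ meet. Hence $I=\bigcap_iI_i$ is nonempty, and it equals $I_{i'}\cap I_{i''}$ for two indices $i'$ and $i''$. Every $a\in I$ satisfies

$$(a-x_i)^2\le\mathrm e^2\beta^{-2}\,r_i\,\mathrm e^{2|s_i-z|^2+4k}\qquad\text{for all }i.\tag{14}$$

*Step 2: restricting estimators to $I$ costs little.* Take at most $M-2$ indices from $J$, add $i'$ and $i''$, and let $g$ serve the resulting set. Let $\bar g$ be the projection of $g$ onto $I$.

Fix one of the chosen indices $j\in J$, and let $\Delta_j$ be the distance from $x_j$ to $I$. By (13), $\mathbb P_j[g\notin I]\le2\beta$, and therefore $r_j\ge(1-2\beta)\Delta_j^2$. Moreover,

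$$(\bar g-x_j)^2\le(g-x_j)^2+\Delta_j^21_{\{g\notin I\}}.$$

It follows that

$$\mathbb E_j(\bar g-x_j)^2\le\frac{r_j}{1-2\beta}\le(1+\varepsilon/8)\,r_j.$$

*Step 3: one estimator for all of $J$.* By Lemma 2(i) with $t=\varepsilon k/8$, the signals indexed by $J$ are $(\mathrm e^{(1-\varepsilon/8)k},\,\mathrm e^{-\varepsilon^2k/256})$-dominated. Apply Lemma 3 with $m=M-2\ge M/2$, $b_i=Lr_i$ and $\tau_i=(1+\varepsilon/8)/L$. For large $k_0$, this gives an $I$-valued estimator $g_z$ with

$$\mathbb E_i\min\Big\{\frac{(g_z-x_i)^2}{r_i},\,L\Big\}\le1+\frac\varepsilon8+\frac{14}L\le1+\frac\varepsilon4,\qquad i\in J.\tag{15}$$

If $J$ is empty, let $g_z$ be any point of $I$. The pair $(J,I)$ takes countably many values as $z$ varies, so $g_z$ can be chosen measurably.

*Step 4: aggregation.* Let $a_t=g_z(\mathbf Y_t)$, with independent randomizations. For $S\subset\{1,\dots,T\}$, let $\mu_S$ and $\sigma_S^2$ be the empirical mean and variance of $(a_t)_{t\in S}$. Among the sets of size $T-b$, let $S^*$ minimize the variance. Our estimate is $\hat X=\mu_{S^*}$, which lies in $I$.

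Let $|S|=T-b$. A subsample that makes up a fraction $\phi$ of a sample has its mean within $\sqrt{(1-\phi)/\phi}$ standard deviations of the full mean. Apply this to $S\cap S^*$, first inside $S$ and then inside $S^*$. Since $\sigma_{S^*}\le\sigma_S$, we get $|\hat X-\mu_S|\le2\sqrt\kappa\,\sigma_S$. By the Cauchy–Schwarz inequality,

$$(\hat X-x_i)^2\le(1+4\kappa)\big((\mu_S-x_i)^2+\sigma_S^2\big)=\frac{1+4\kappa}{T-b}\sum_{t\in S}(a_t-x_i)^2.\tag{16}$$

*Step 5: the risk.* Fix $i$, and call $t$ *bad* if $(a_t-x_i)^2>Lr_i$. We split $\mathbb E_i(\hat X-x_i)^2/r_i$ into three parts.

1. Suppose that $i\in J$ and at most $b$ indices are bad. Use (16) with a set $S$ that contains no bad index. Since $T/(T-b)\le1+\kappa$, (12) and (15) bound this part by $1+\varepsilon/2$.

2. Suppose that $i\in J$ and more than $b$ indices are bad. Given $z$, the indices are bad independently, each with probability at most $2/L$ by (15). The event thus has probability at most $2^T(2/L)^b\le4^T\mathrm e^{-9k}$. By (14), this part is at most $\mathrm e^2\beta^{-2}4^T\mathrm e^{-k}$.

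3. Suppose that $i\notin J$. By (11) and (14), this part is at most $\mathrm e^2\beta^{-2}\mathrm e^{-k}$.

For large $k_0$, the last two parts sum to at most $\varepsilon/2$. $\square$

### B. Proof of Part (a)

Let $k=\log M$ and $v=(1-\varepsilon/2)\,2k/d$, and let $\mathbf Z$ be the observation at level $v$. Then $\rho^2\ge(1+\varepsilon/4)vd$. For large $C_\varepsilon$ we have $k\ge k_0$ and $v\le1/16$, and

$$\mathbb E_i\Big[\mathrm e^{2|\mathbf Z-s_i|^2}1_{\{|\mathbf Z-s_i|>\rho\}}\Big]\overset{(a)}\le(1-8v)^{-d/4}\,\mathrm e^{-\varepsilon^2d/256}\overset{(b)}\le\mathrm e^{8k-\varepsilon^2d/256}\overset{(c)}\le\mathrm e^{-5k}.$$

Here (a) uses the Cauchy–Schwarz inequality and **F3**, (b) uses $-\log(1-8v)\le16v$, and (c) uses $d\ge C_\varepsilon k$. Thus (11) holds.

We may also assume that $T\le\varepsilon d/(4k)$. Then

$$(1/v+T)^{-1}\ge(1-\varepsilon)\frac{2k}d\ge(1-\varepsilon)\psi.$$

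Proposition 1 and Lemma 1 give $\mathrm{mmse}((1-\varepsilon)\psi)\le(1+\varepsilon)\mathsf{LB}_M(1)$, which implies (5).

### C. Proof of Part (b)

Let $w=(1-\varepsilon)\psi$, $v=w/(1-w)$ and $\theta=\varepsilon/4$. By **F2**, an observation at level $w$ yields independent observations $\mathbf Z$ and $\mathbf Y$ at levels $v$ and one.

Consider an $M$-feasible problem with $x_i\in[0,1]$. Given $\mathbf Z=z$, let

$$J=\{i:|s_i-z|^2\le(1+\theta)vd\}.$$

By Lemma 2(ii), these signals are $(A,\delta)$-dominated with

$$A=(1-w)^{-d/2}\mathrm e^{3\varepsilon wd/8},\qquad\delta=2\mathrm e^{-\varepsilon^2wd/256}.$$

Since $M=(1-\psi)^{-d/2}\ge(1-w)^{-d/2}\mathrm e^{\varepsilon\psi d/2}$, we have $A/M\le\mathrm e^{-\varepsilon wd/8}$.

Projection onto $[0,1]$ does not increase any error. We may therefore apply Lemma 3 to $J$ with $I=[0,1]$, $b_i=1$, $\tau_i=r_i$ and $m=M$, and use the resulting estimator on $\mathbf Y$. When $i\notin J$, the loss is at most one. By **F3**, the risk under hypothesis $i$ is at most

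$$r_i+2\mathrm e^{-\varepsilon^2wd/256}+9\mathrm e^{-\varepsilon wd/16}+\mathrm e^{-\varepsilon^2d/128}\le r_i+12\,\mathrm e^{-\varepsilon^2d\psi/512}.$$

Lemma 1 now gives (6). $\square$

## Appendix C
## Proof of Theorem 2

### A. A Criterion for the Failure of All Testing Bounds

Put $K=\lceil4/\varepsilon\rceil$ and $\delta_0=\varepsilon/(8K)$.

**Lemma 5.** *Let $c_1,\dots,c_N$ be distinct codewords, where $K$ divides $N$. Let $X$ be uniform on $(0,1]$ and $s(x)=c_{\lceil Nx\rceil}$. Suppose that:*

*(i) at level $\eta$, every set of at most $M$ codewords can be decoded with maximal error probability at most $\delta_0$; and*

*(ii) at level $\eta'$, the $K$ conditional laws of $\mathbf Y$ given $\lceil KX\rceil$ are all within total variation distance $\delta_0$ of one law.*

*Then $\mathrm{mmse}(\eta')\ge\mathsf{Var}(X)-\varepsilon$, and every $M$-ary testing bound satisfies $\mathsf{LB}(\eta)\le\varepsilon$.*

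*Proof.* Let $\bar X=(\lceil KX\rceil-1/2)/K$. For a $[0,1]$-valued estimator, replacing $X$ by $\bar X$ changes the loss by at most $1/K$. By (ii),

$$\mathrm{mmse}(\eta')\ge\mathsf{Var}(\bar X)-\delta_0-\frac1K\ge\mathsf{Var}(X)-\varepsilon.$$

For the second claim, let $Q$ be the channel that outputs $\lceil Kx\rceil$ with probability $1-\varepsilon/2$, and a uniform element of $\{1,\dots,K\}$ otherwise. Its MMSE is at most $1/(4K^2)+\varepsilon/2\le\varepsilon$.

Fix at most $M$ inputs. The output law of $Q$ depends only on the codeword, so we may view $Q$ as a stochastic matrix whose rows are indexed by the codewords of these inputs. Its entries are at least $\varepsilon/(2K)=4\delta_0$.

Let $\Pi$ be the confusion matrix of the decoder in (i). In the maximum row-sum norm, $\|\Pi-\mathrm{Id}\|\le2\delta_0$, and hence $\|\Pi^{-1}-\mathrm{Id}\|\le4\delta_0$. Thus $\Pi^{-1}Q$ has non-negative entries, and its rows sum to one.

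Decoding and then applying the channel $\Pi^{-1}Q$ produces exactly $Q$ on the chosen inputs. By **B2** and **B1**, $\mathsf{LB}(\eta)\le\mathsf{LB}(Q)\le\varepsilon$. $\square$

### B. The Code

Fix $\theta\in(0,1)$ with $(1+\theta)^4(1+4\theta)\le1+\varepsilon$, and set

$$a=1+\theta,\qquad P=2/\theta,\qquad v_1=a^{-3},\qquad v_2=a^{-4}.$$

Draw $N=K\lceil(aP)^{d/2}\rceil$ codewords independently and uniformly from the ball $\mathcal B$ of radius $\sqrt{Pd}$ about the origin. We claim that, for constants $\zeta>0$ and $\Gamma$ depending only on $\varepsilon$, the following hold with probability tending to one as $d\to\infty$.

**P1:** Condition (ii) of Lemma 5 holds with $\eta'=1$.

**P2:** All squared distances between codewords are at least $\zeta d$.

**P3:** For every $m\in\mathcal B$ and every integer $j\ge0$, at most $\Gamma\mathrm e^j$ codewords satisfy $|c-m|^2\le dv_1\mathrm e^{2j/d}$.

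For **P1**, note that $aP=P+2$. Apply Lemma 2(ii) with $v=P$ and a sufficiently small fixed parameter. It shows that $\mathcal B$ is $(A,o(1))$-dominated with $AK/N\to0$. Now apply (9) and Markov's inequality to each of the $K$ groups of codewords.

For **P2**, take $\zeta=1/(2a^2P)$. The failure probability is at most $N^2(\zeta/P)^{d/2}\le4K^22^{-d/2}$.

For **P3**, take a net of $\mathcal B$ with precision $(\sqrt a-1)\sqrt{dv_1}$ and at most $C_\varepsilon^d$ points. Each ball in **P3** lies in a ball that is centered at a net point and has $\sqrt a$ times its radius. The number of codewords in the larger ball is binomial, with mean at most

$$N(av_1/P)^{d/2}\mathrm e^j\le2Ka^{-d/2}\mathrm e^j.$$

If $\Gamma\ge2\mathrm eK$, Chernoff's bound shows that this number exceeds $\Gamma\mathrm e^j$ with probability at most $a^{-d\Gamma\mathrm e^j/2}$. For large $\Gamma$, the sum of these probabilities over $j$ and the net tends to zero.

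From now on, fix a code that satisfies **P1**–**P3**.

### C. Every Set of $M$ Codewords Is Decodable

We verify condition (i) of Lemma 5 at the level

$$\eta=\frac{v_2}{(1+4\theta)\psi}.\tag{17}$$

Let $\pi$ be any prior on at most $M$ codewords, and let $\mathbf C\sim\pi$. By **F1**, it suffices to show that the average error probability tends to zero, uniformly in $\pi$, as $\min\{d,M\}\to\infty$. In this limit, $d\psi\to\infty$.

By sufficiency, we may observe the path $\mathbf Y_t=t\mathbf C+\mathbf B_t$ for $t\le1/\eta$, where $\mathbf B$ is a standard Brownian motion. Let $\pi_t$ be the posterior at time $t$ and $m_t$ its mean. Put

$$\gamma=(1+3\theta)\frac\psi{v_2},\qquad e_t=\mathbf C-m_t,\qquad U_t=\pi_t(\mathbf C)^{2/d}\in(0,1].$$

*Step 1: an integral bound.* Since $\pi_t(c)\propto\pi(c)\exp(\langle c,\mathbf Y_t\rangle-t|c|^2/2)$, Itô's formula gives

$$\mathrm d\log\pi_t(\mathbf C)=\tfrac12|e_t|^2\,\mathrm dt+\langle e_t,\mathrm d\mathbf B_t\rangle,$$

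and hence

$$\mathrm dU_t=\Big(\frac1d+\frac2{d^2}\Big)U_t|e_t|^2\,\mathrm dt+\frac2dU_t\langle e_t,\mathrm d\mathbf B_t\rangle.$$

Therefore,

$$H:=\frac1d\int_0^\gamma U_t|e_t|^2\,\mathrm dt\le1-U_0-\Xi,\qquad\Xi=\frac2d\int_0^\gamma U_t\langle e_t,\mathrm d\mathbf B_t\rangle.$$

By convexity, $\mathbb EU_0=\sum_c\pi(c)^{1+2/d}\ge M^{-2/d}$, so $\mathbb EH\le\psi$. Since $U_t^2\le U_t$, Itô's isometry then gives $\mathbb E\,\Xi^2\le4\psi/d=o(\psi^2)$.

Also, $\pi(\mathbf C)\ge M^{-1}\mathrm e^{-\theta d\psi/4}$ with probability at least $1-\mathrm e^{-\theta d\psi/4}$. On this event, $1-U_0\le(1+\theta/2)\psi$. We conclude that

$$\mathbb P\big[H\le(1+\theta)\psi\big]\to1.\tag{18}$$

*Step 2: the posterior mean approaches the codeword.* Call a time $t$ *close* if $|e_t|^2\le dv_1$. Call it *exceptional* if it is not close and $U_t|e_t|^2<dv_2$.

Condition on the path up to time $t$. For $j\ge1$, consider the shell

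$$dv_1\mathrm e^{2(j-1)/d}<|c-m_t|^2\le dv_1\mathrm e^{2j/d}.$$

Since $m_t\in\mathcal B$, this shell holds at most $\Gamma\mathrm e^j$ codewords by **P3**. A codeword in it that would make $t$ exceptional has posterior mass at most

$$(v_2/v_1)^{d/2}\mathrm e^{1-j}=a^{-d/2}\mathrm e^{1-j}.$$

Only $O(d)$ shells meet $\mathcal B$. Thus each $t$ is exceptional with probability $O(da^{-d/2})$.

By Markov's inequality, with probability tending to one, the exceptional times in $[0,\gamma]$ have measure at most $\theta\psi/v_2$. The times that are neither close nor exceptional have measure at most $H/v_2$. By (18), the close times have measure at least $\theta\psi/v_2$ with probability tending to one.

*Step 3: decoding.* List the codewords $c$ for which $|c-m_t|^2\le dv_1$ on a subset of $[0,\gamma]$ of measure at least $\theta\psi/v_2$. By Step 2, this list contains $\mathbf C$ with probability tending to one. By **P3** with $j=0$, it has at most $\Gamma(1+3\theta)/\theta$ members.

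Apply minimum-distance decoding within the list to the remaining increment of the path. This increment has duration $\theta\psi/v_2$ and independent noise. By **P2**, the additional error probability is at most

$$\frac{\Gamma(1+3\theta)}\theta\exp\Big(-\frac{\zeta\theta\,d\psi}{8v_2}\Big)\to0.$$

Both conditions of Lemma 5 therefore hold when $d$ and $M$ are large. By (17) and the choice of $\theta$, we have $\eta'=1\le(1+\varepsilon)\psi\eta$. Monotonicity of the MMSE proves the theorem for this $\eta$, and rescaling the code gives every other value. $\square$

## Appendix D
## Proof of Theorem 3

### A. Proof of Part (a)

We first locate the signal by least squares over a net, as in [11], [12]. Fix $\rho>0$, and define $v$ by

$$\frac1v=112+\frac{64D+32}{\rho^2}.$$

Given a finite problem with signals in $\mathcal S$, take a maximal subset of its signals with pairwise distances greater than $\rho/4$. Let $\mathbf Z$ be the point of this net that is nearest to an observation at level $v$.

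Under hypothesis $i$, some net point $u_0$ lies within $\rho/4$ of $s_i$. Let $u$ be a net point with $t=|u-s_i|>\rho$. The distance from $s_i$ to the hyperplane that bisects $u_0$ and $u$ is

$$\frac{t^2-|u_0-s_i|^2}{2|u-u_0|}\ge\frac{3t}8.$$

Hence $\mathbb P_i[\mathbf Z=u]\le\mathrm e^{-t^2/(16v)}$.

By Definition 3, the part of $\mathcal S$ in any ball is covered by $\mathrm e^D$ balls of half the radius. Iterating, we see that at most $\mathrm e^{(j+3)D}$ net points lie within $2^j\rho$ of $s_i$. Summing over dyadic shells and using $j+3\le4^j$ gives

$$\mathbb E_i\Big[\mathrm e^{2|\mathbf Z-s_i|^2}1_{\{|\mathbf Z-s_i|>\rho\}}\Big]\le\sum_{j\ge1}\mathrm e^{(j+3)D-4^{j-1}(5\rho^2+4D+2)}\le\tfrac12\mathrm e^{-5\rho^2}.\tag{19}$$

Take $k_0$ and $T$ from Proposition 1 with $\varepsilon=1/2$, and let $k=\log M$.

- If $k\ge k_0$, choose $\rho^2=7k/4$. Then (19) implies (11). Every $M$-feasible problem thus has an estimator with risks at most $3r_i/2$ at level $(1/v+T)^{-1}$.
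- If $k<k_0$, choose $\rho=1/2$ and use $a(\mathbf Z)$ from Lemma 4. By (19), its risks at level $v$ are at most $(\mathrm e^{1/4}+1/2)r_i\le2r_i$.

In both cases, the reciprocal of the noise level is at most $C(1+D/k)$. Lemma 1 completes the proof.

### B. Proof of Part (b)

Choose $\mathrm e^D$ points of $\mathcal S$ that lie in a ball of some radius $\varrho$ and have pairwise distances greater than $\varrho/2$. With $K$ and $\delta_0$ as in Lemma 5, draw $N=K\lceil\mathrm e^{D/3}\rceil$ codewords independently and uniformly from these points. They are distinct with probability at least $1-N^2\mathrm e^{-D}$.

Let $\eta'=3\varrho^2/D$. After scaling this noise level to one, the ball has squared radius $D/3$. By Lemma 2(i) with $t=D/12$, it is $(\mathrm e^{D/4},\mathrm e^{-D/96})$-dominated. By (9), for $D\ge C_\varepsilon$ some choice of distinct codewords satisfies condition (ii) of Lemma 5.

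Minimum-distance decoding among any $M$ of these codewords has maximal error probability at most $M\mathrm e^{-\varrho^2/(32\eta)}$. Condition (i) therefore holds at

$$\eta=\frac{\varrho^2}{32\log(M/\delta_0)}.$$

Since $\eta'=96\,\eta\log(M/\delta_0)/D\le C_\varepsilon\,\eta\log M/D$, Lemma 5 gives the result. $\square$

## Appendix E
## Details for the Examples

### A. Example 1

Apply the function of Lemma 4 to an observation at level $t$. Its risks are at most

$$r_i\,\mathbb E\,\mathrm e^{t|\mathbf W|^2}=(1-2t)^{-d/2}r_i,$$

and Lemma 1 gives (7). For $s(x)=x$, we have $\mathrm{mmse}(\eta)\to\mathsf{Var}(X)$ as $\eta\to\infty$ [22]. Let $\eta\to\infty$ in (7), and then let $t\to0$.

### B. Example 2

The $d$ signals lie in the unit ball and are at mutual distance $\sqrt2$, so $D=\log d$.

Let $K$ divide $d$, and take $\eta'=2/\log d$. The $\chi^2$-divergence of the law of $\mathbf Y$ given $\lceil KX\rceil$ from the law of the noise is

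$$\frac Kd\big(\mathrm e^{1/\eta'}-1\big)\le\frac K{\sqrt d}.$$

At level $\eta=1/(4\log(M/\delta_0))$, any $M$ signals can be decoded with maximal error probability at most $M\mathrm e^{-1/(4\eta)}=\delta_0$. For large $d$, Lemma 5 thus applies with $\eta/\eta'=\log d/(8\log(M/\delta_0))$.

### C. Example 3

Take all $r_i$ equal to a number that exceeds the largest minimax risk of a subproblem with at most $M$ points. This problem is $M$-feasible. Apply Proposition 1 as in the proof of Theorem 1(a), and let the number decrease to that risk.
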